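# Exact Limits on Synchronous Tracking Errors for Lie-Poisson Systems on Matrix Lie Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully actuated Lie-Poisson system becomes left-invariant on its phase space once all $n$ components of its velocity are treated as free inputs. It then has a *synchronous* tracking error, one that stays constant when the system and the reference receive the same inputs. We study how much of this structure remains with fewer free inputs, for any constant positive definite inertia on a connected matrix Lie group.

For the physical system, we classify the smooth errors, against any finite-dimensional reference model, whose dynamics are autonomous under equal body forces. Locally, they depend on the state only through an explicit set of single and double integrators. We then consider extensions that keep the phase space and the additive force and do not depend on the inertial frame. For such an extension to come from a Lie group action, all $n$ free inputs are needed exactly when the group is semisimple. On $\mathbf{SE}(3)$ the least number is three.

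We give two examples on $\mathbf{SO}(3)$. One common torque can steer finitely many identical asymmetric bodies between any states with pairwise distinct angular velocities. If incomplete vector fields are admitted, two free inputs give every non-spherical body a Möbius symmetry.

## 1 Introduction

Most tracking controllers are built on an error between the state and a reference. For a linear system, the difference of two trajectories with the same input obeys an equation in which the reference does not appear. Invariant kinematics on a Lie group have the analogous property of synchrony [Lageman et al., 2010], and group-affine systems have autonomous error dynamics [Barrau and Bonnabel, 2017]. Weak invariance extends the latter idea to non-transitive symmetries [Welde et al., 2026]. For fully actuated mechanical systems, autonomous error dynamics can be imposed by feedback [Welde and Kumar, 2024], at the price of compensating forces.

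Hampsey et al. [2024, 2025] found a synchronous error for the whole state of a Lie-Poisson system, and later applied it to a submersible on $\mathbf{SE}(3)$ [Hampsey et al., 2026]. Their construction drops the relation between velocity and momentum, in the spirit of the input extensions of Mahony et al. [2020]. The extended system is left-invariant on $\mathbf G\ltimes\mathfrak g^*$ [Hampsey et al., 2025, Theorem 4.1 and Lemma 5.1]. When the relation is restored, the reference returns to the error dynamics through a time-varying inertia and an input transformation. This leaves open whether a better error would avoid the dependence, and whether a smaller extension would suffice.

The closest general result is due to van Goor and Mahony [2025]; see also Jouan [2010]. They show that a controllable input-affine system has a global synchronous error for its whole state exactly when its vector fields generate a finite-dimensional Lie algebra of complete fields. They call such systems *fundamental*. Their criterion does not cover errors that see only part of the state, and it does not say which extensions of a mechanical system qualify.

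In this paper, we address both questions for a constant positive definite inertia on a connected matrix Lie group of dimension $n$. The main results are as follows.

1. We classify the smooth errors of the physical system that are autonomous under equal body forces (Theorem 4.3). They can determine the whole state only on abelian groups. On $\mathbf{SO}(3)$ and $\mathbf{SE}(3)$ they are locally independent of the configuration.
2. We bound the number of free inputs in a frame-independent fundamental extension from both sides (Theorem 5.2). The bounds agree on all reductive groups and on $\mathbf{SE}(d)$. The extension of Hampsey et al. is minimal in this class if and only if the group is semisimple.
3. We show that identical rigid bodies with distinct principal moments are simultaneously controllable by one torque, as long as their angular velocities differ (Theorem 6.1). We also show that completeness cannot be dropped from the lower bound (Theorem 6.2).

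Section 2 fixes notation. Section 3 identifies the linear part of a Lie-Poisson system. Section 4 classifies the errors, and Section 5 treats extensions. Section 6 contains the attitude examples. A lemma on Lie algebras of vector fields is proved in the appendix.

## 2 Preliminaries

All maps are smooth. Let $\mathbf G$ be a connected matrix Lie group with Lie algebra $\mathfrak g$ of dimension $n$. The inertia $\mathbb I$ is an inner product on $\mathfrak g$, also viewed as a map $\mathfrak g\to\mathfrak g^*$. Orthogonal complements and projections $\Pi$ in $\mathfrak g$ refer to $\mathbb I$.

A *body field* $Y=(a,b)$ on $\mathbf G\times\mathfrak g$ is a vector field of the form
$$\dot Q=Q\,a(V),\qquad \dot V=b(V).$$
These are the fields that are unchanged by every change of inertial frame $Q\mapsto CQ$. Their bracket is
$$[(a,b),(a',b')]=\big([a,a']+\mathrm Da'[b]-\mathrm Da[b'],\ \mathrm Db'[b]-\mathrm Db[b']\big).\tag{1}$$
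We write $\partial_u=(0,u)$ for $u\in\mathfrak g$, and use the same symbol for constant fields on any vector space. Bracketing with $\partial_u$ differentiates in the direction $u$. A tangent vector $(Q\eta,v)$ is written $(\eta,v)$.

We use four classical facts about a finite-dimensional real Lie algebra $\mathfrak l$ with radical $\mathfrak r$. Representations are finite-dimensional.

**(F1)** Derivations preserve $\mathfrak r$. The ideal $[\mathfrak l,\mathfrak r]$ consists of ad-nilpotent elements. The radical acts by scalars in every irreducible complex representation [Bourbaki, Ch. I, §5].

**(F2)** (Jacobson–Morozov.) Let $\mathfrak l$ be semisimple and let $x_+\ne0$ be ad-nilpotent. Some $h=[x_+,x']$ satisfies $[h,x_+]=2x_+$. For any such $h$ there is $x_-$ with $[x_+,x_-]=h$ and $[h,x_-]=-2x_-$ [Bourbaki, Ch. VIII, §11]. If $\mathfrak l$ is graded and $x_+$ has degree $1$, we may replace $x'$, and then $x_-$, by their components of degree $-1$.

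**(F3)** A maximal proper subalgebra of a semisimple $\mathfrak l$ is parabolic or acts completely reducibly on $\mathfrak l$ [Bourbaki, Ch. VIII, §10].

**(F4)** If $\mathfrak l$ consists of complete vector fields, it integrates to an action of its simply connected Lie group [Palais, 1957].

## 3 Lie-Poisson Systems

The controlled Lie-Poisson system with body force $\tau\in\mathfrak g^*$ is
$$\dot Q=QV,\qquad \dot P=\operatorname{ad}_V^*P+\tau,\tag{2}$$
together with the relation $P=\mathbb IV$. With $X=(Q,V)$ and $u=\mathbb I^{-1}\tau$ it reads
$$\dot X=F+\partial_u,\qquad F=(V,B(V)),\qquad \mathbb I(B(V),U)=\mathbb I(V,[V,U]).\tag{3}$$
The map $B$ is quadratic and satisfies $\mathbb I(B(V),V)=0$. Let $\mathfrak f$ be the Lie algebra generated by $F$ and all $\partial_u$. Its elements are polynomial body fields.

Define
$$\mathfrak k=\{\zeta\in\mathfrak g:\operatorname{ad}_\zeta\text{ is skew for }\mathbb I\},\qquad \mathfrak z=\mathfrak k\cap[\mathfrak g,\mathfrak g]^\perp .$$
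Thus $\mathfrak k$ is the symmetry algebra of the inertia. By (3), the values of $B$ span $\mathfrak k^\perp$. Since $\Pi_{\mathfrak z}$ annihilates brackets, the one-form $\Pi_{\mathfrak z}(Q^{-1}\mathrm dQ)$ is closed. Let $q$ be a local primitive of this form and put $p=\Pi_{\mathfrak k}V$. Then
$$\dot q=\Pi_{\mathfrak z}\,p,\qquad \dot p=\Pi_{\mathfrak k}\,u.\tag{4}$$
We call these single and double integrators the *linear part* of the system.

**Example 3.1** (Rigid body). On $\mathbf{SO}(3)$, write $V=\omega$ in principal axes with moments $I_1,I_2,I_3$. Then
$$B(\omega)=(c_1\omega_2\omega_3,\ c_2\omega_3\omega_1,\ c_3\omega_1\omega_2),\tag{5}$$
where $c_1=(I_2-I_3)/I_1$ and $c_2,c_3$ follow cyclically. Here $\mathfrak z=0$. The dimension of $\mathfrak k$ is $3$ for a spherical body, $1$ for any other axisymmetric body, and $0$ when the moments are distinct.

The next lemma shows how conservation of energy restricts finite-dimensional symmetry.

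**Lemma 3.2.** *Let $B$ be a homogeneous quadratic vector field on a Euclidean space $\mathbb V$ with $B(x)\cdot x=0$. If $B$ and the constant fields generate a finite-dimensional Lie algebra $\mathfrak l$, then $B=0$.*

*Proof.* Grade $\mathfrak l$ by polynomial degree minus one. Its radical $\mathfrak r$ is graded by (F1). Put $\mathbb J=\{u:\partial_u\in\mathfrak r\}$.

Suppose $B\notin\mathfrak r$. Its image $x_+$ in $\mathfrak l/\mathfrak r$ has degree $1$, so it is ad-nilpotent. By (F2) there is $x_-\neq0$ of degree $-1$ with $[[x_+,x_-],x_-]=-2x_-$. Represent $x_-$ by $\partial_u$ with $0\ne u\perp\mathbb J$. Since $[[B,\partial_u],\partial_u]=\partial_{2B(u)}$, we have $B(u)+u\in\mathbb J$. The inner product with $u$ gives $|u|^2=0$, a contradiction.

Hence $B\in\mathfrak r$, and the linear fields $[\partial_u,B]:x\mapsto \mathrm DB(u)x$ lie in $[\mathfrak l,\mathfrak r]$. By (F1), the linear fields in this ideal act nilpotently on the constant fields. They therefore form a Lie algebra of nilpotent matrices. By Engel's theorem, all $\mathrm DB(u)$ are strictly triangular in one basis. Every solution of $\dot x=B(x)$ is then polynomial in time. It also has constant norm, so it is constant. ∎

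## 4 Error Systems

**Definition 4.1.** A *model* is a system $\dot z=g_u(z)$ on a finite-dimensional manifold, driven by the same input $u$ as (3). An *error* is a map $E(X,z)$ from an open set of pairs into a manifold. It is *autonomous* if there is a vector field $\gamma$ such that $\dot E=\gamma(E)$ along all pairs of trajectories with a common input. It is *synchronous* if $\gamma=0$.

The model may be a second copy of (3), as in tracking. It may also contain clocks, integrators, or a lift to a larger group. The error need only be defined locally and may have any rank.

Call a real function $f$ on an open subset of $\mathbf G\times\mathfrak g$ *tame* if the space $\mathfrak f f=\{Yf:Y\in\mathfrak f\}$ is finite-dimensional.

**Lemma 4.2.** *Every tame function is locally a function of $(q,p)$.*

*Proof.* Let $\mathcal N_X\subset\mathfrak g\oplus\mathfrak g$ be the common kernel at $X$ of the differentials of all tame functions defined near $X$. The map $(q,p)$ is a submersion with kernel $\mathfrak z^\perp\oplus\mathfrak k^\perp$. It suffices to show that $\mathcal N_X$ contains this space.

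*Step 1: the structure of the kernel.* The maps $(Q,V)\mapsto(CQ,sV+u)$, with $C\in\mathbf G$ and $s\neq0$, preserve $\mathfrak f$. Indeed, left translations fix its generators and scalings multiply them by constants. Translation by $u$ acts by a finite Taylor series in $\operatorname{ad}_{\partial_u}$.

These maps therefore preserve tameness. They act transitively and send $(\eta,v)$ to $(\eta,sv)$. Hence $\mathcal N_X$ is independent of $X$ and splits as $\mathcal N=\mathfrak n\oplus\mathfrak j$.

If $f$ is tame then so is $Ff$, because $YFf=FYf+[Y,F]f$. A constant body field $(\eta,v)\in\mathcal N$ annihilates all tame functions, and so its bracket with $F$ does too. By (1),
$$\big([\eta,V]+v,\ \mathrm DB(V)v\big)\in\mathfrak n\oplus\mathfrak j\qquad\text{for all }V.$$
Thus $\mathfrak n$ is an ideal, $\mathfrak j\subset\mathfrak n$, and $\mathrm DB(V)\mathfrak j\subset\mathfrak j$.

*Step 2: finite codimension.* Let $\mathfrak f_{\mathcal N}\subset\mathfrak f$ consist of the fields with all values in $\mathcal N$. Near some point choose tame functions $f_1,\dots,f_m$ with independent differentials, where $m=\operatorname{codim}\mathcal N$. The linear map $Y\mapsto(Yf_1,\dots,Yf_m)$ has finite rank on $\mathfrak f$. A field in its kernel has values in $\mathcal N$ on an open set, and hence everywhere since it is polynomial. So $\mathfrak f_{\mathcal N}$ has finite codimension in $\mathfrak f$.

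*Step 3: the velocity.* By Step 1, $B$ descends to a quadratic field $\bar B$ on $\mathfrak g/\mathfrak j\cong\mathfrak j^\perp$, and $\mathbb I(\bar B(x),x)=0$. Projection to $\mathfrak g/\mathfrak j$ maps $\mathfrak f$ onto the algebra generated by $\bar B$ and the constants. It annihilates $\mathfrak f_{\mathcal N}$, so that algebra is finite-dimensional. Lemma 3.2 gives $\bar B=0$. Hence $B$ takes values in $\mathfrak j$, and
$$\mathfrak k^\perp\subset\mathfrak j\subset\mathfrak n.$$

*Step 4: the configuration.* By (1),
$$[F,(a,b)]=\big([V,a]+\mathrm Da[B]-b,\ \mathrm Db[B]-\mathrm DB[b]\big).$$
Since $\mathfrak n$ is an ideal, induction using Step 3 gives
$$\operatorname{ad}_F^{\,i+1}\partial_u\equiv(-\operatorname{ad}_V^{\,i}u,\ 0)\pmod{\mathcal N},\qquad i\ge0.$$
The right sides have distinct degrees in $V$. By Step 2, one of them vanishes modulo $\mathcal N$. So every $\operatorname{ad}_V$ is nilpotent on $\mathfrak g/\mathfrak n$.

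For $\zeta\in\mathfrak k$, the map $\operatorname{ad}_\zeta$ is skew and hence semisimple. It therefore vanishes on $\mathfrak g/\mathfrak n$. As $\mathfrak g=\mathfrak k+\mathfrak n$, we obtain $[\mathfrak g,\mathfrak g]\subset\mathfrak n$. Finally, $\mathfrak z^\perp=\mathfrak k^\perp+[\mathfrak g,\mathfrak g]\subset\mathfrak n$. ∎

**Theorem 4.3.** *Every autonomous error of (3), against any model, is locally a function of $(q,p,z)$. In particular,*
$$\operatorname{rank}\mathrm D_XE\le\dim\mathfrak k+\dim\mathfrak z .$$
*Equality is attained by the local error $(q-q_d,\ p-p_d)$ against a second copy of (3).*

*Proof.* First let $E$ be synchronous. By taking coordinates we may assume it is real-valued. We adapt the argument of van Goor and Mahony [2025, Lemma 4.3 and Theorem 4.4].

Consider pairs $(Y,W)$, consisting of a body field and a vector field on the model space, for which $YE+WE=0$. These pairs form a Lie algebra containing every $(F+\partial_u,g_u)$. Hence each $Y\in\mathfrak f$ has a partner $W$. For fixed $z_0$,
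$$YE(\cdot,z_0)=-\sum_iW^i(z_0)\,\frac{\partial E}{\partial z^i}(\cdot,z_0).$$
The right side lies in a fixed finite-dimensional space. So $E(\cdot,z_0)$ is tame, and Lemma 4.2 applies.

Now let $E$ be autonomous, and let $\Gamma_t$ be the local flow of $\gamma$. Add a clock $\dot t=1$ to the model. Then $\Gamma_{-t}(E(X,z))$ is a local synchronous error that equals $E$ at $t=0$. This reduces the claim to the first case. The last statement follows from (4). ∎

**Corollary 4.4.**

1. *If $\mathfrak g=[\mathfrak g,\mathfrak g]$, every autonomous error is locally independent of $Q$.*
2. *An autonomous error of rank $2n$ in $X$ exists if and only if $\mathbf G$ is abelian. The same condition is necessary and sufficient for $\dim\mathfrak f<\infty$.*
3. *If $\mathfrak k=0$, then for every $N$ the system of $N$ copies of (3) with a common input satisfies the Lie algebra rank condition on an open dense set.*

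*Proof.* In the first case $\mathfrak z=0$.

For the second, $\dim\mathfrak k+\dim\mathfrak z=2n$ exactly when $\mathfrak g$ is abelian. If $\dim\mathfrak f<\infty$ then all functions are tame, and Lemma 4.2 forces this equality. Conversely, on an abelian group $B=0$ and $\mathfrak f$ is spanned by $F$ and the constant body fields.

For the third, the span of the Lie algebra has locally constant rank on an open dense set. If that rank were not full somewhere, the Frobenius theorem would give a local first integral with nonzero differential in one of the copies. Taking the other copies as the model contradicts Theorem 4.3. ∎

So on a non-abelian group, no choice of error for the whole state gives autonomous error dynamics under $\tau=\tau_d$. For a rigid body with distinct moments, the extended system has six independent synchronous errors and the physical system has none.

## 5 Extended Lie-Poisson Systems

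We now ask how many free inputs restore a synchronous error for the whole state.

**Definition 5.1.** An *extension with $r$ free inputs* is a smooth family of body fields $Y_w$, $w\in\mathbb R^r$, together with a map $y:\mathfrak g\to\mathbb R^r$ such that
$$Y_{y(V)}(V)=F(V)\qquad\text{for all }V.\tag{6}$$
It is *fundamental* if the fields $Y_w$ and $\partial_u$ generate a finite-dimensional Lie algebra $\mathfrak h$ of complete fields. Let $\nu$ be the least $r$ for which a fundamental extension exists.

The extended system is $\dot X=Y_w+\partial_u$, and the choice $w=y(V)$ recovers (3). The definition keeps the phase space, the additive force, and independence of the inertial frame. Both $Y_w$ and $y$ may be nonlinear.

For a fundamental extension, (F4) gives a right action $\phi$ of a Lie group with algebra $\mathfrak h$. The model $\dot Z=Z(Y_w+\partial_u)$ on that group has the global synchronous error $\phi(Z^{-1},X)$. The extension of Hampsey et al. [2025] is (2) with $V$ free. It has $r=n$ and $\mathfrak h\cong\mathfrak g\ltimes\mathfrak g^*$.

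Let $\mathfrak t$ be the set of $U$ in the radical of $\mathfrak g$ for which $\operatorname{ad}_U$ has only real eigenvalues. By (F1), $\mathfrak t$ is an ideal. It contains every abelian ideal.

**Theorem 5.2.** *For every inertia and every abelian ideal $\mathfrak a\subset\mathfrak g$,*
$$n-\dim\mathfrak t\ \le\ \nu\ \le\ n-\dim\mathfrak a .$$
*Moreover, $\nu=n$ if and only if $\mathfrak g$ is semisimple, and $\nu=0$ if and only if $\mathfrak g$ is abelian.*

The lower bound rests on the following lemma, proved in Appendix A. For a complex representation $\rho$, write $\theta_\rho(Y)=\operatorname{Im}\operatorname{tr}\rho(Y)/\dim\rho$.

**Lemma 5.3.** *Let $\mathfrak h$ be a finite-dimensional real Lie algebra and $\mu$ a homomorphism from $\mathfrak h$ to the vector fields on a finite-dimensional vector space $\mathbb V$. Suppose the image consists of complete fields and contains the constant fields. Put $\mathfrak h_0=\{Y:\mu_Y(0)=0\}$.*

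*(a) Every homomorphism of $\mathfrak h_0$ onto a semisimple Lie algebra extends to $\mathfrak h$.*

*(b) If $\rho$ is an irreducible complex representation of $\mathfrak h$ and $\sigma$ is a composition factor of $\rho|_{\mathfrak h_0}$, then $\theta_\sigma=\theta_\rho$ on $\mathfrak h_0$.*

*Proof of Theorem 5.2. Upper bound.* We use the momentum $P$ as coordinate. Let $P_{\mathfrak a}\in\mathfrak a^*$ be its restriction to $\mathfrak a$, and let $\mathbb I_{\mathfrak a}:\mathfrak a\to\mathfrak a^*$ be the restricted inertia. Then $\Pi_{\mathfrak a}\mathbb I^{-1}P=\mathbb I_{\mathfrak a}^{-1}P_{\mathfrak a}$. Substituting
$$V=\mathbb I_{\mathfrak a}^{-1}P_{\mathfrak a}+w,\qquad w\in\mathfrak a^\perp,\tag{7}$$
in (2) therefore gives an extension with $n-\dim\mathfrak a$ free inputs.

Let $\mathfrak a^\circ\subset\mathfrak g^*$ be the annihilator of $\mathfrak a$. Let $\mathfrak v$ be the space of fields $(a(P_{\mathfrak a}),b(P_{\mathfrak a}))$, where $a:\mathfrak a^*\to\mathfrak a$ is affine and $b:\mathfrak a^*\to\mathfrak a^\circ$ is polynomial of degree at most two. These fields leave $P_{\mathfrak a}$ constant, so they commute by (1).

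Let $\mathfrak e\cong\mathfrak g\ltimes\mathfrak g^*$ be the algebra of fields $(W,\operatorname{ad}_W^*P+\tau)$ with $W$ and $\tau$ constant. Because $\mathfrak a$ is an ideal, $P_{\mathfrak a}$ obeys an affine equation along such a field, $\operatorname{ad}_W$ preserves $\mathfrak a$, and $\operatorname{ad}^*_W$ preserves $\mathfrak a^\circ$. Thus $[\mathfrak e,\mathfrak v]\subset\mathfrak v$, and $\mathfrak e+\mathfrak v$ is a finite-dimensional Lie algebra. Its fields are complete, since one solves affine equations successively for $P_{\mathfrak a}$, $P$ and $Q$.

For $A\in\mathfrak a$, the covector $\operatorname{ad}_A^*P$ lies in $\mathfrak a^\circ$ and depends on $P$ only through $P_{\mathfrak a}$. Hence all fields of the extension (7) lie in $\mathfrak e+\mathfrak v$.

*Lower bound.* Take a fundamental extension, and shift $w$ so that $y(0)=0$. Apply Lemma 5.3 with $\mu_{(a,b)}=b$. By (1), the formula $\lambda(a,b)=a(0)$ defines a homomorphism $\lambda:\mathfrak h_0\to\mathfrak g$. By (6), $Y_0\in\mathfrak h_0$ and $\lambda(Y_0)=0$.

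The map $w\mapsto Y_w$ into $\mathfrak h$ is smooth, since finitely many point evaluations give coordinates on $\mathfrak h$. Let $Y'[\xi]\in\mathfrak h$ be its derivative at $0$ in the direction $\xi$. Differentiating (6) at $V=0$ in the direction $U$ shows that
$$Z_U=[\partial_U,Y_0]+Y'[\mathrm Dy(0)U]$$
has the value $(U,0)$ at $V=0$. So $Z_U\in\mathfrak h_0$ and $\lambda(Z_U)=U$. In particular, $\lambda$ is onto.

Now let $U\in\ker \mathrm Dy(0)$, so that $Z_U=[\partial_U,Y_0]$. We claim that $U\in\mathfrak t$.

By Lemma 5.3(a), the composite $\mathfrak h_0\to\mathfrak g\to\mathfrak g/\operatorname{rad}\mathfrak g$ extends to a homomorphism $\Lambda$ on $\mathfrak h$. Then
$$\Lambda(Z_U)=[\Lambda(\partial_U),\Lambda(Y_0)]=0,$$
so $U\in\operatorname{rad}\mathfrak g$.

By (F1), $U$ acts by a scalar on each composition factor $\sigma$ of the complexified adjoint representation of $\mathfrak g$. Since $\lambda$ is onto, $\sigma\circ\lambda$ is an irreducible $\mathfrak h_0$-subquotient of $\mathfrak h\otimes\mathbb C$. It therefore occurs in some $\mathfrak h$-composition factor $\rho$ of $\mathfrak h\otimes\mathbb C$. By Lemma 5.3(b), the imaginary part of the scalar is $\theta_\rho(Z_U)$. This is zero because $Z_U$ is a commutator in $\mathfrak h$. The claim follows, and
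$$r\ge\operatorname{rank}\mathrm Dy(0)\ge n-\dim\mathfrak t.$$

*Extreme cases.* If $\mathfrak g$ is semisimple then $\mathfrak t=0$. Otherwise $\mathfrak g$ has a nonzero abelian ideal, so $\nu<n$. If $\nu=0$ then $\dim\mathfrak f<\infty$, and $\mathfrak g$ is abelian by Corollary 4.4. The converse is the upper bound with $\mathfrak a=\mathfrak g$. ∎

**Example 5.4** (Vehicles on $\mathbf{SE}(d)$). The bounds agree whenever $\mathfrak t$ is abelian. For a reductive group, $\mathfrak t$ is the centre. For $\mathbf{SE}(d)$ it is the ideal of translations, so $\nu=d(d-1)/2$. The submersible of Hampsey et al. [2026] thus needs exactly three free inputs in place of six, whatever its added mass. In (7), the input $w$ is parametrised by the angular velocity. For isotropic mass, this parallels the group-affine model of inertial navigation [Barrau and Bonnabel, 2017].

**Remark 5.5.** If $\mathfrak t$ is not abelian, both inequalities can be strict. On the Heisenberg group of dimension $2m+1$ the bounds are $0$ and $m$, while $\nu=1$. Indeed, $B(V)=y(V)JV$, where $y$ is the central momentum and $J$ is a fixed linear map. Take $Y_w=(V,wJV)$. These fields lie in the algebra of all $(a,b)$ with $b$ affine, and with $a$ of degree at most two and affine modulo the centre. That algebra is finite-dimensional and complete.

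## 6 Attitude Dynamics on $\mathbf{SO}(3)$

### 6.1 Identical bodies under a common torque

For the rigid body, Corollary 4.4(3) has a global form. Agrachev et al. [2016] studied simultaneous control of the momenta of bodies with different inertias. Here the bodies are identical, and their attitudes are controlled too. The use of shear fields in the proof follows an idea of Andersén [1990].

**Theorem 6.1.** *Consider $N$ identical rigid bodies with three distinct principal moments, all driven by the same body torque. Let $\mathcal M_N$ be the set of joint states with pairwise distinct body angular velocities. For every $\varepsilon>0$, any point of $\mathcal M_N$ can be steered to any other in finite time with $|\tau|\le\varepsilon$.*

The restriction to $\mathcal M_N$ is necessary, since equal angular velocities remain equal.

*Proof.* By (5), $[\partial_{e_i},F]=(e_i,CS_i\omega)$. Here $C=\operatorname{diag}(c_1,c_2,c_3)$ is invertible, $S_1=e_2e_3^\top+e_3e_2^\top$, and $S_2,S_3$ follow cyclically. Conjugation by a complex diagonal square root of $C$ turns each $CS_i$ into a nonzero multiple of $S_i$. The $S_i$ and their commutators span all off-diagonal matrices. Hence the $CS_i$ generate $\mathfrak{sl}(3,\mathbb R)$.

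The fields $[\partial_{e_i},F]$ thus generate a subalgebra of $\mathfrak{so}(3)\oplus\mathfrak{sl}(3,\mathbb R)$ that projects onto both factors. The factors are simple and not isomorphic, so this subalgebra is the whole sum.

Next, $[(\eta,0),F]=(\eta\times\omega,0)$. The fields $(a,0)$ with $a$ linear form an irreducible module for the sum, so they all lie in $\mathfrak f$. Since $\mathfrak{so}(3)$ equals its derived algebra, $\mathfrak f$ contains $(a,0)$ for every polynomial $a$. In particular, $(0,B)\in\mathfrak f$.

The three terms of $B$ have distinct weights under traceless diagonal matrices. So $\omega_2\omega_3\,\partial_{e_1}\in\mathfrak f$. We also have
$$[\,\omega_2^i\,\partial_{e_3},\ \omega_2\omega_3\,\partial_{e_1}]=\omega_2^{i+1}\partial_{e_1}.$$
In each degree, the fields $(0,b)\in\mathfrak f$ form an $\mathbf{SL}(3)$-invariant space. By induction, $\mathfrak f$ contains every shear $\ell(\omega)^i\partial_v$ with $\ell$ linear and $\ell(v)=0$.

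Given $N$ distinct angular velocities, choose two independent linear forms that each separate them. The two kernels span $\mathbb R^3$. By polynomial interpolation, an element of $\mathfrak f$ can take arbitrary prescribed values at the $N$ states. So the rank condition holds everywhere on $\mathcal M_N$.

The set $\mathcal M_N$ is invariant. It is connected because its complement is a finite union of closed submanifolds of codimension three. The unforced flow preserves volume and the compact sublevel sets of the energy. By Poincaré's theorem, its recurrent points are dense.

A control-affine system on a connected manifold is controllable if it satisfies the rank condition, its drift has dense recurrent points, and its input set is a neighbourhood of zero [Jurdjevic, 1997, Ch. 4]. This proves the theorem. ∎

### 6.2 A Möbius extension with two free inputs

Theorem 5.2 gives $\nu=3$ on $\mathbf{SO}(3)$. The next construction shows that this value depends on completeness. Its velocity equation is a conformal Riccati equation, of the type studied by de Lucas et al. [2016].

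**Theorem 6.2.** *If the principal moments are not all equal, the rigid body has an extension with two free inputs whose Lie algebra is contained in a copy of $\mathfrak{so}(4,1)$. The free inputs are two components of the angular velocity.*

*Proof.* On $\mathbf{SO}(3)\times\mathbb R^3$, consider the fields $\dot R=R\,a(x)^\times$, $\dot x=b(x)$ for which $\mathrm Db+a^\times$ is a scalar matrix at every point. Here $a^\times v=a\times v$. By (1), these fields form a Lie algebra $\mathfrak c$. Each is determined by $b$, which is an arbitrary conformal field. By Liouville's theorem, $\mathfrak c\cong\mathfrak{so}(4,1)$, and its elements are
$$a=\Omega+x\times\kappa,\qquad b=\delta+x\times a+sx+\tfrac12|x|^2\kappa,\tag{8}$$
with constants $\Omega,\kappa,\delta\in\mathbb R^3$ and $s\in\mathbb R$.

Label the moments so that $I_1\ne I_2$ and $I_3$ is the largest or the smallest. Put
$$\alpha=\frac{c_1+c_2}2,\qquad \beta=\frac{c_1-c_2}2=\frac{I_2-I_3}{2I_1}+\frac{I_1-I_3}{2I_2}.$$
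Then $\beta\ne0$ and $c_3\neq0$. Rotate the body frame by $45^\circ$ about the third axis. In the new frame, the unforced equations (5) become
$$\dot\omega_1=\omega_3(\alpha\omega_1+\beta\omega_2),\qquad \dot\omega_2=-\omega_3(\beta\omega_1+\alpha\omega_2),\qquad \dot\omega_3=\tfrac{c_3}2(\omega_1^2-\omega_2^2).$$

Use the linear coordinates $x=(-\omega_2/\beta,\ \omega_1,\ -\omega_3/c_3)$, and set
$$\kappa=e_3,\qquad \Omega=(0,\ \omega_2+x_1,\ \omega_3),\qquad s=\alpha\omega_3-x_3,$$
$$\delta=\begin{pmatrix}x_3\omega_2-\alpha x_1\omega_3-sx_1\\ (\beta\omega_2+x_1)\,\omega_3\\ \tfrac12(\omega_2^2-x_1^2-x_3^2)-x_1\omega_2-sx_3\end{pmatrix}.$$
Substitution in (8) gives $a=\omega$ and
$$b=\Big(\omega_1\omega_3-\alpha x_1\omega_3,\ \ \omega_3(\alpha\omega_1+\beta\omega_2),\ \ \tfrac12(\omega_2^2-\omega_1^2)\Big)=\dot x .$$
The parameters $\kappa,\Omega,s,\delta$ depend only on $w=(\omega_2,\omega_3)$. They therefore define a family $Y_w\in\mathfrak c$ satisfying (6). The torque fields are constant in $x$, so they also lie in $\mathfrak c$. ∎

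## 7 Conclusion

We have determined what remains of the equivariant tracking error when velocity is tied to momentum. Under equal body forces, an autonomous error sees only the linear part (4) of the system. Identical asymmetric bodies with distinct angular velocities can even be steered independently by one torque.

Among frame-independent fundamental extensions, freeing the whole velocity is optimal exactly on semisimple groups, and half of the free inputs can be removed on $\mathbf{SE}(3)$. The general value of $\nu$ for non-abelian $\mathfrak t$ remains open. Extensions that enlarge the phase space or depend on the inertial frame are not covered by Theorem 5.2.

## Appendix A: Proof of Lemma 5.3

The image under $\mu$ of any ideal of $\mathfrak h$ is a finite-dimensional space closed under directional derivatives. It is therefore invariant under translations of $\mathbb V$. In particular, $\mu$ annihilates every ideal of $\mathfrak h$ contained in $\mathfrak h_0$.

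We use induction on $\dim\mathbb V$. The case $\mathbb V=0$ is trivial. Let $\mathfrak r$ be the radical of $\mathfrak h$.

**Case 1: there is a subalgebra $\mathfrak h_0\subsetneq\mathfrak h_1\subsetneq\mathfrak h$.** Put $\mathbb V_1=\{\mu_Y(0):Y\in\mathfrak h_1\}$. This is a nonzero proper subspace, and $\mathfrak h_1=\{Y:\mu_Y(0)\in\mathbb V_1\}$.

For $Y\in\mathfrak h_0$, bracketing with constant fields in $\mathbb V_1$ gives $\mathrm D\mu_Y(0)\mathbb V_1\subset\mathbb V_1$. Subtracting a constant field extends this inclusion to all $Y\in\mathfrak h$. Translation invariance extends it to all points.

So $\mathfrak h$ acts on $\mathbb V/\mathbb V_1$ with isotropy algebra $\mathfrak h_1$, and $\mathfrak h_1$ acts on $\mathbb V_1$ with isotropy algebra $\mathfrak h_0$. Both actions are complete and contain the constants. Applying the induction hypothesis twice gives (a) and (b).

**Case 2: $\mathfrak h_0$ is maximal and $\mathfrak r\not\subset\mathfrak h_0$.** Then $\mathfrak h=\mathfrak h_0+\mathfrak r$. A homomorphism of $\mathfrak h_0$ onto a semisimple algebra annihilates the solvable ideal $\mathfrak h_0\cap\mathfrak r$. It therefore factors through $\mathfrak h/\mathfrak r$, which gives (a). By (F1), $\rho|_{\mathfrak h_0}$ is irreducible, which gives (b).

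**Case 3: $\mathfrak h_0$ is maximal and $\mathfrak r\subset\mathfrak h_0$.** Then $\mathfrak l=\mu(\mathfrak h)$ is semisimple. Its subalgebra $\mathfrak m=\mu(\mathfrak h_0)$ is maximal and contains no nonzero ideal of $\mathfrak l$. We show that $\mathfrak l\cong\mathfrak{sl}(2,\mathbb R)$ and that $\mathfrak m$ is a Borel subalgebra.

Suppose first that $\mathfrak m$ acts completely reducibly on $\mathfrak l$. The kernel of the Killing form of $\mathfrak l$ restricted to $\mathfrak m$ is an ideal of $\mathfrak m$, and it is solvable by Cartan's criterion. By complete reducibility, it is central in $\mathfrak m$ and consists of semisimple elements. A nonzero element of it would have centraliser $\mathfrak m$, by maximality. But the Killing form is nondegenerate on the centraliser of a semisimple element. So the kernel is zero.

It follows that $\mathbb V\cong\mathfrak l/\mathfrak m$ carries a nondegenerate $\mathfrak m$-invariant symmetric form $\langle\cdot,\cdot\rangle$. Thus $\mathrm Db(0)$ is skew for $b\in\mathfrak m$. As in Case 1, $\mathrm Db(x)$ is then skew for all $b\in\mathfrak l$ and all $x$. The expression $\langle \mathrm D^2b[u,v],v'\rangle$ is symmetric in $u,v$ and skew in $v,v'$, so it vanishes. Hence $\mathfrak l$ consists of affine fields. The constant fields then form a nonzero abelian ideal, contradicting semisimplicity.

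By (F3), $\mathfrak m$ is therefore parabolic. By (F4), the simply connected group $\mathbf L$ of $\mathfrak l$ acts transitively on $\mathbb V$. There is an Iwasawa decomposition $\mathbf L=\mathbf{KAN}$ in which $\mathbf{AN}$ has its Lie algebra in $\mathfrak m$, and so fixes $0$. Hence $\mathbf K$ is transitive. It is simply connected and has the form $\mathbf K_s\times\mathbb R^j$, with $\mathbf K_s$ compact and semisimple [Helgason, 1978, Ch. VI].

Since $\mathbb V$ is contractible, the stabiliser of $0$ in $\mathbf K$ is connected and homotopy equivalent to $\mathbf K_s$. A connected Lie group deformation retracts onto a maximal compact subgroup [Hochschild, 1965, Ch. XV]. That subgroup of the stabiliser lies in $\mathbf K_s$. It has the same dimension as $\mathbf K_s$, because both are closed manifolds of the same homotopy type. So it equals $\mathbf K_s$.

The normal subgroup $\mathbf K_s$ of the transitive group $\mathbf K$ fixes a point, and hence acts trivially. As $\mathfrak l$ is an algebra of vector fields, $\mathbf K_s$ is trivial and $\mathbf K$ is abelian.

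Thus no simple factor of $\mathfrak l$ is compact. The isotropy representation of the symmetric space of each factor is irreducible and abelian, so it has dimension at most two. Every factor is therefore $\mathfrak{sl}(2,\mathbb R)$. A maximal parabolic subalgebra contains all factors but one. Since $\mathfrak m$ contains no nonzero ideal, there is a single factor and $\mathfrak m$ is a Borel subalgebra.

A Levi decomposition now gives
$$\mathfrak h=\mathfrak r\rtimes(\mathfrak s\oplus\mathfrak{sl}(2,\mathbb R)),\qquad \mathfrak h_0=\mathfrak r\rtimes(\mathfrak s\oplus\mathfrak b),$$
with $\mathfrak s$ semisimple and $\mathfrak b$ a Borel subalgebra. A homomorphism of $\mathfrak h_0$ onto a semisimple algebra annihilates the solvable ideal $\mathfrak r+\mathfrak b$. It factors through $\mathfrak s$, which is a quotient of $\mathfrak h$. This gives (a).

For (b), the radical acts by the same scalars in $\rho$ and $\sigma$. Both $\theta_\rho$ and $\theta_\sigma$ vanish on $\mathfrak s$. They also vanish on $\mathfrak b$, whose elements have real eigenvalues in every representation of $\mathfrak{sl}(2,\mathbb R)$. ∎
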